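\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\sE}{\mathsf E}
\newcommand{\sH}{\mathsf H}
\newcommand{\sh}{\mathsf h}
\newcommand{\un}{\boldsymbol 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{The Energy Cost of Efficiency in Distributed Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of sensors has to hold, at every time, a common estimate of a $d$-dimensional parameter. Stochastic approximation with gossip is known to be as accurate as a centralized estimator when exact real numbers are exchanged at a constant rate. This paper determines the transmit energy that such accuracy requires on Gaussian channels with feedback. The right scale for the energy spent up to time $n$ is $\cE\log n$. The best efficiency is found exactly as a function of $\cE$, for regular parametric models and among all causal protocols, linear or not. When the nodes use separate channels, the efficiency is zero for $\cE\le d$ and is the value of an explicit convex program beyond. When their signals add up in the medium, the efficiency of a large network follows a universal curve: efficiency $1-\varepsilon$ costs $\cE\sim d\log^2(1/\varepsilon)/(\pi^2\varepsilon)$ for the whole network. Both limits are approached by stochastic approximation algorithms. In the second case, the nodes essentially transmit a half-order integral of their gradients.
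\end{abstract}

\section{Introduction}

A stochastic approximation algorithm has the form $\theta_n=\theta_{n-1}+\gamma_nY_n$. One of its merits is that an estimate is ready after every observation. Bianchi, Fort and Hachem \cite{bfh} analyzed a version for $N$ communicating nodes, in which each iteration has two parts.

\noindent{\tt [Local step]} Node $i$ forms $\tilde\theta_{n,i}=\theta_{n-1,i}+\gamma_nY_{n,i}$ from its own observation.

\noindent{\tt [Gossip step]} Node $i$ replaces it with a random average $\theta_{n,i}=\sum_jw_n(i,j)\tilde\theta_{n,j}$.

When $Y_{n,i}$ is the gradient of a local log-likelihood and the gossip matrices are doubly stochastic, they showed that the averaged iterates have the variance of the centralized maximum likelihood estimator. This result uses exact exchanges at a constant rate. In order to save power, they also let the exchanges become rare, and proved that convergence survives with slightly more than $\sqrt n$ exchanges by time $n$.

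These two results raise a question which no analysis of a single algorithm can answer: \emph{how much energy must a network spend to stay within a given factor of the centralized variance at all times?} We answer it exactly for the two standard models of a Gaussian medium with feedback.

{\bf Contributions.} Let the energy spent by all the nodes up to time $n$ be $\cE\log n$, in units of the channel noise variance.
\begin{itemize}
\item For separate channels, we compute the best efficiency for every number of nodes and every regular model with independent sensors (Theorem~\ref{th:sep}). No node needs to identify the parameter alone. For $N$ identical sensors and $\cE>d$, the answer is
\begin{equation}\label{eq:identical}
\frac{\cE-d}{\cE-d+Nd}\ .
\end{equation}
\item When the medium computes a randomly weighted sum of the signals, as a gossip step does, we compute the best efficiency in the limit of large networks (Theorem~\ref{th:sum}). It is an explicit function of $\cE/d$ which depends neither on the model nor on the law of the weights.
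\item Both upper bounds hold for all protocols, with arbitrary nonlinearity, memory, interaction and bandwidth. The second one rests on an exact identity obtained by muting one node. This identity reduces the problem to an extremal problem for Hankel operators, which we solve in closed form.
\item We give stochastic approximation algorithms which come arbitrarily close to these bounds at every large time (Theorems~\ref{th:algsep} and~\ref{th:algsum}).
\end{itemize}

\medskip
{\bf Motivations and examples.} In sensor networks and in wireless federated learning, gradients are often aggregated by letting analog signals add up in the air \cite{mergen,amiri}. If raw gradients are sent, the channel noise stays comparable to the statistical noise only when the energy grows linearly in $n$. Our results show that logarithmic energy is enough, and they say what to send. They also measure the value of aggregation in the air. For identical sensors, efficiency $1-\varepsilon$ costs about $Nd/\varepsilon$ on separate channels, and about $d\log^2(1/\varepsilon)/(\pi^2\varepsilon)$ on a shared channel when $N$ is large.

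\medskip
{\bf Position w.r.t. existing works.} The analysis of \cite{bfh} is extended to general gossip matrices in \cite{morral}. Efficient distributed recursions which communicate at every step are given in \cite{karmoura}. The optimal order of the error is obtained in \cite{sahu} with slightly more than $\sqrt n$ exchanges, and efficiency is obtained in \cite{fellouris} with one-bit messages at a vanishing rate. These works analyze particular schemes on noiseless links.

Estimation over Gaussian channels has mostly been studied at a single time \cite{mergen,cui,lee}. In that setting, uncoded transmission is exactly optimal for a symmetric Gaussian network \cite{gastpar}. The closest causal problem is the tracking of a Gauss--Markov source by several observers \cite{kostina}. There the source moves and the model is linear and Gaussian. To our knowledge, neither of our two formulas was known, even for the mean of a Gaussian law.

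Several of our tools are borrowed. In Theorem~\ref{th:sep}, the splitting of the information between the parameter and the local noises follows the converse for the Gaussian CEO problem \cite{oohama}. The telescoping step comes from sequential rate-distortion theory \cite{tanaka}, and the threshold $d$ is Rissanen's parameter cost \cite{rissanen}. The first algorithm uses feedback in the manner of \cite{sk}. In Theorem~\ref{th:sum}, muting a node is a form of the cavity method, and we use the easy half of Nehari's theorem \cite{nehari}. Square-root pre-emphasis goes back to \cite{costas}. The factor $\log^2/\pi^2$ also occurs in private continual counting \cite{fhu}, where rational approximations of the square-root filter are used as well \cite{blt}.

\medskip
Section~\ref{sec:model} sets out the model. Sections~\ref{sec:sep} and~\ref{sec:sum} treat separate and shared channels, and Section~\ref{sec:appli} gives applications. The proofs of the theorems are in the appendix.

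\section{The model and the basic assumptions}\label{sec:model}

\subsection{Observation and Network Models}

At time $n$, node $i\in\{1,\dots,N\}$ observes $X_{n,i}$ with density $f_i(\theta,\cdot)$, where $\theta\in\bR^d$. The observations are independent over nodes and times. Write $\dot\ell_i=\nabla_\theta\log f_i$. We fix a point $\theta_\star$ and denote by $\Theta_\delta$ the closed ball of radius $\delta$ around it.

\begin{assum}\label{hyp:obs}
For each $i$, and for $\theta,\vartheta$ in a neighborhood of $\theta_\star$:
\begin{enumerate}[a)]
\item $f_i(\cdot,x)$ is positive and continuously differentiable, and $\sup_\theta\bE_\theta|\dot\ell_i(\theta,X_{1,i})|^4<\infty$.
\item There is a matrix $F_i$ such that, as $(\theta,\vartheta)\to(\theta_\star,\theta_\star)$,
\[
\bE_\theta\dot\ell_i(\vartheta,X_{1,i})=F_i(\theta-\vartheta)+o(|\theta-\vartheta|),\qquad \Cov_\theta\dot\ell_i(\vartheta,X_{1,i})\to F_i .
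\]
In particular $\bE_\theta\dot\ell_i(\theta,X_{1,i})=0$.
\item $\sum_{i=1}^NF_i=I_d$.
\end{enumerate}
\end{assum}

Thus $F_i$ is the Fisher information of node $i$, and it may be singular. Condition c) is a normalization, obtained by a linear change of parameter whenever the total information is invertible. To describe large networks we take $m$ independent copies of each sensor. There are then $mN$ nodes, and the total information is $mI_d$.

After each observation, the medium is used during a finite, deterministic but arbitrary number of slots. In slot $t$, node $i$ transmits a real number $U_{t,i}$.

\begin{assum}\label{hyp:chan}
The channel outputs are known to all nodes and follow one of two models:
\begin{enumerate}[a)]
\item \emph{separate channels}: $Z_{t,i}=U_{t,i}+\nu_{t,i}$ for each $i$;
\item \emph{shared channel}: $Z_t=\sum_iw_{t,i}U_{t,i}+\nu_t$.
\end{enumerate}
The noises are i.i.d. standard Gaussian. The weights $w_{t,i}$ are unobserved and i.i.d., with a fixed law of mean one and finite variance. Noises, weights and observations are independent.
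\end{assum}

A \emph{protocol} chooses $U_{t,i}$ as any measurable function of the observations made so far by node $i$, of the earlier channel outputs, and of independent private and public randomness. At the end of time $n$ it produces the common estimate $\theta_n$, which is any function of the channel outputs and of the public randomness.

Let $\sE_n$ be the sum of the $U_{t,i}^2$ over all nodes and all slots up to time $n$. The \emph{cost} of the protocol on $\Theta_\delta$ and its \emph{efficiency} $\eta$ are defined by
\begin{equation}\label{eq:def}
\text{cost}=\limsup_n\sup_{\theta\in\Theta_\delta}\frac{\bE_\theta\sE_n}{\log n},\qquad
\frac1\eta=\limsup_n\sup_{\theta\in\Theta_\delta}\frac{m}{d\log n}\sum_{k\le n}\bE_\theta|\theta_k-\theta|^2 .
\end{equation}
An estimator with the centralized error $d/(mk)$ at time $k$ has $\eta=1$. The sum over $k$ allows a protocol to be inaccurate at some times, which only strengthens our upper bounds.

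We denote by $\eta_{\rm sep}(\cE)$ the supremum of $\eta$ over all $\delta>0$ and all protocols of cost at most $\cE$ on separate channels, with $m=1$. We denote by $\eta^{(m)}_{\rm sh}(\cE)$ the same supremum on the shared channel, with $m$ copies. These are local minimax quantities. The radius $\delta$ does not shrink with $n$.

\subsection{Illustration: Some Communication Schemes}

\subsubsection{Fusion center} The nodes transmit to a base station, which broadcasts what it receives. Only the energy of the nodes is counted. On the shared channel, the weights describe fading or dropouts. As in \cite{bfh}, they need only be balanced in the mean.

\subsubsection{Analog gossip on a graph} Suppose that each receiver $j$ hears $\sum_ig_{ji}U_i$ plus noise, with known gains. The shared channel with unit weights reproduces this with one slot per receiver. Its upper bound therefore holds for every topology, with the energy counted as $\sum_{i,j}g_{ji}^2U_i^2$.

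\subsubsection{Digital gossip} The nodes exchange bits on any graph, following a schedule which is independent of the data. See Remark~\ref{rem:bits}.

\section{Separate channels}\label{sec:sep}

\subsection{The optimal efficiency}

Set $\Phi(J)=d/\tr J^{-1}$ for $J\succ0$, and $\Phi(J)=0$ for singular $J\succeq0$. This function is continuous, nondecreasing and concave, and $\Phi(J)\le\tr J/d$. Let $L_i=F_i^{1/2}$. For $d\times d$ matrices $G_1,\dots,G_N\succeq0$, define
\[
J(G)=\sum_{i=1}^NL_i\,G_i(I+G_i)^{-1}L_i .
\]

\begin{theo}\label{th:sep}
Under Assumptions {\bf\ref{hyp:obs}} and {\bf\ref{hyp:chan}a)}, $\eta_{\rm sep}(\cE)=0$ for $\cE\le d$. For $\cE>d$,
\begin{equation}\label{eq:sep}
\eta_{\rm sep}(\cE)=\max\Big\{\Phi(J(G))\ :\ G_i\succeq0,\ \sum_i\tr G_i\le\cE-d\Big\}.
\end{equation}
\end{theo}

The first $d\log n$ units of energy pay for the digits of $\theta$. They are paid once by the network, whatever its size. The remaining energy describes the fluctuations of the local likelihoods, and each node pays for its own. In particular, no protocol with energy $O(\log n)$ is fully efficient. Theorem~\ref{th:sep} is proved in Appendix~\ref{app:sep}.

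\begin{remark}\label{rem:bits}
Besides causality, the upper bound uses only two properties of the channel. The nodes remain independent given $\theta$ and the transcript, and the transcript carries at most $\bE\sE_n/2$ nats. Hence a digital gossip protocol which exchanges $B\log n$ bits by time $n$, and whose estimate is a function of these bits and of public randomness, has efficiency at most $\eta_{\rm sep}(2B\log2)$.
\end{remark}

\subsection{An algorithm}

Both of our algorithms use the gradient
\begin{equation}\label{eq:Y}
Y_{n,i}=\dot\ell_i(\check\theta_{n-1},X_{n,i})+F_i(\check\theta_{n-1}-\theta_{n-1}),
\end{equation}
where $\check\theta_{n-1}$ is the projection of $\theta_{n-1}$ on $\Theta_\delta$. Inside the ball, this is the usual score. A vector of $\bR^d$ is sent in $d$ slots, and all recursions start from zero.

Fix $G$ such that $J=J(G)\succ0$. Let $\Omega_i=(G_i(I+G_i)^{-1})^{1/2}$, and let $L_i^+$ be the pseudo-inverse of $L_i$. Node $i$ stores one private vector $a_{n,i}$, which estimates $L_i\theta$.

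\noindent{\tt [Gossip step]} Node $i$ sends its disagreement $U_{n,i}=\Omega_i(a_{n-1,i}-L_i\theta_{n-1})$. All nodes compute
\[
\theta_n=\theta_{n-1}+\frac1nJ^{-1}\sum_iL_i\Omega_iZ_{n,i}.
\]
\noindent{\tt [Local step]} Node $i$ adds its gradient and subtracts what was received from it:
\[
a_{n,i}=a_{n-1,i}+\frac1n\Big(L_i\theta_{n-1}-a_{n-1,i}+(I+G_i)(L_i^+Y_{n,i}-\Omega_iZ_{n,i})\Big).
\]

\begin{theo}\label{th:algsep}
Under Assumptions {\bf\ref{hyp:obs}} and {\bf\ref{hyp:chan}a)}, for every $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$ and all $\theta\in\Theta_\delta$,
\[
n\,\bE_\theta|\theta_n-\theta|^2\le\tr J^{-1}+\varepsilon,\qquad
n\sum_i\bE_\theta|U_{n,i}|^2\le d+\sum_i\tr G_i+\varepsilon .
\]
\end{theo}

The proof is in Appendix~\ref{app:alg}. In \cite{bfh}, the disagreement is negligible compared with the estimation error. Here the two are of the same order.

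\section{Shared channel}\label{sec:sum}

\subsection{The optimal efficiency of a large network}

Let $p(\omega)=(\omega^2+1/4)^{-1}$, so that $p/(2\pi)$ is a probability density on $\bR$. For $\kappa>0$, let $K_\kappa(\omega)$ be the positive root of
\begin{equation}\label{eq:K}
K(1+K)=\kappa\,p(\omega).
\end{equation}
Define a function $\eta_\infty$ parametrically by
\begin{equation}\label{eq:curve}
u=\frac1{2\pi}\int_\bR K_\kappa\,d\omega,\qquad
\eta_\infty(u)=\exp\Big(\frac1{2\pi}\int_\bR p\,\log\frac{K_\kappa}{1+K_\kappa}\,d\omega\Big).
\end{equation}
The map $\kappa\mapsto u$ is a continuous increasing bijection of $(0,\infty)$.

\begin{theo}\label{th:sum}
Under Assumptions {\bf\ref{hyp:obs}} and {\bf\ref{hyp:chan}b)}, for every $\cE>0$,
\[
\lim_{m\to\infty}\eta^{(m)}_{\rm sh}(\cE)=\eta_\infty(\cE/d).
\]
Moreover, $1-\eta_\infty(u)\sim(\log u)^2/(\pi^2u)$ as $u\to\infty$.
\end{theo}

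Here $\cE$ is the cost of the whole network, while the efficiency is measured against the information of all $mN$ sensors. The cost per node thus tends to zero. Theorem~\ref{th:sum} is proved in Appendix~\ref{app:sum}.

\subsection{An algorithm}

A recursion with step $1/n$ acts as a linear filter in the time $\log n$. Let $R(s)=\mathbf c^T(sI-A)^{-1}\mathbf b$ be a real rational function, with $A$ Hurwitz. For a sequence $y$, define
\begin{equation}\label{eq:filter}
x_n=x_{n-1}+\frac1n\big((A-\tfrac12I)x_{n-1}+\mathbf b\,y_n\big),\qquad (R\star y)_n=\mathbf c^Tx_n .
\end{equation}
Vector sequences are filtered coordinate by coordinate. The equilibrium gain for a constant input is $R(1/2)$. Put $\|R\|^2=\frac1{2\pi}\int|R(\mathrm i\omega)|^2d\omega$.

Take such an $R$ with all its zeros in the open left half-plane. Let $H$ be a real rational function, with poles and zeros in the same half-plane, such that $|H|^2=1+|R|^2$ on the imaginary axis. Set
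\[
\beta=\frac{R(1/2)}{H(1/2)},\qquad T(s)=\frac1{\beta\,(s+1/2)H(s)},\qquad \theta^-_n=\theta_{n-1}.
\]
\noindent{\tt [Local step]} Node $i$ filters its gradients \eqref{eq:Y} and sends $U_{n,i}=m^{-1/2}(R\star Y_{\cdot,i})_{n-1}$.

\noindent{\tt [Gossip step]} All nodes compute $\theta_n=(T\star\tilde Z)_n$, where $\tilde Z_n=m^{-1/2}Z_n+(R\star\theta^-)_{n-1}$.

\begin{theo}\label{th:algsum}
Under Assumptions {\bf\ref{hyp:obs}} and {\bf\ref{hyp:chan}b)}, there is a constant $C$, depending on $R$ and the $F_i$ only, with the following property. For every $m$ and $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$ and all $\theta\in\Theta_\delta$,
\[
mn\,\bE_\theta|\theta_n-\theta|^2\le\frac d{\beta^2}+\varepsilon,\qquad
n\sum_i\bE_\theta|U_{n,i}|^2\le d\|R\|^2+\frac C{\sqrt m}+\varepsilon .
\]
\end{theo}

The proof is in Appendix~\ref{app:alg}. The optimum is approached when $|R(\mathrm i\omega)|^2$ approximates $K_\kappa(\omega)$. For $1\ll|\omega|\ll\sqrt\kappa$, this means that $|R(\mathrm i\omega)|$ is proportional to $|\omega|^{-1/2}$, which is the response of a half-order integrator.

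\begin{remark}
Simpler choices lose a power of $u$. For $R(s)=c/(s+a)$, one finds $u=\|R\|^2=c^2/(2a)$ and $\beta^2=c^2/(\frac12+\sqrt{a^2+c^2})^2$. The case $a=1/2$ is the uncoded transmission of the running mean of the gradients, and it gives $1-\beta^2\sim u^{-1/2}$. The best value of $a$ gives the order $u^{-2/3}$.
\end{remark}

\begin{remark}
Both algorithms use the feedback in Assumption~{\bf\ref{hyp:chan}}, and their gains are tuned to $\theta_\star$. We do not determine the exact efficiency without feedback, for digital links, or on the shared channel with a fixed number of nodes.
\end{remark}

\section{An Application Framework}\label{sec:appli}

\subsection{Distributed estimation}

For identical sensors, $F_i=I/N$. The inequality $\Phi(J)\le\tr J/d$ and the concavity of $x/(1+x)$ show that $G_i=\frac{\cE-d}{Nd}I$ is optimal in \eqref{eq:sep}. This gives \eqref{eq:identical}. For general sensors,
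\begin{equation}\label{eq:high}
1-\eta_{\rm sep}(\cE)\sim\frac1{d\,\cE}\Big(\sum_i\tr F_i^{1/2}\Big)^2\qquad(\cE\to\infty).
\end{equation}
Indeed, let $D=I-J(G)=\sum_iL_i(I+G_i)^{-1}L_i$. Then $1-\Phi(J(G))\ge\tr D/d$, with equality up to $O(\|D\|^2)$. The Cauchy--Schwarz inequality gives $(\sum_i\tr L_i)^2\le\tr D\,\sum_i\tr(I+G_i)$. The choice $G_i=cL_i$ gives $\tr D\le c^{-1}\sum_i\tr L_i$. These two bounds prove \eqref{eq:high}.

\subsection{Application to source localization}

In the example of \cite{bfh}, $d=2$ and sensor $i$, placed at $r_i$, observes $\mu_i(\theta)=1000/|\theta-r_i|^2$ in Gaussian noise of fixed variance. No sensor can locate the source alone. After normalization, Assumption~{\bf\ref{hyp:obs}} holds if the vectors $\theta_\star-r_i$ are nonzero and span the plane. Each $F_i$ then has rank one and trace
\[
\lambda_i=\nabla\mu_i^T\Big(\sum_j\nabla\mu_j\nabla\mu_j^T\Big)^{-1}\nabla\mu_i ,
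\]
with gradients taken at $\theta_\star$. By \eqref{eq:high}, efficiency $1-\varepsilon$ on separate channels costs about $(\sum_i\sqrt{\lambda_i})^2/(2\varepsilon)$ for small $\varepsilon$. It is obtained by giving sensor $i$ a share of the energy proportional to $\sqrt{\lambda_i}$.

\subsection{Distributed optimization}

Our results use the fact that all local mean fields vanish at the true parameter. When the nodes minimize a sum of unrelated functions, the cost must grow with $N$, even on the shared channel.

\begin{prop}
Let $X_{n,i}\sim\mathcal N(\vartheta_i,I_d)$, where each $\vartheta_i$ ranges freely over a ball, and let $\bar\vartheta=N^{-1}\sum_i\vartheta_i$. On the shared channel with unit weights, a protocol such that $\sum_{k\le n}\bE|\theta_k-\bar\vartheta|^2=O(\log n)$ uniformly has cost at least $Nd$.
\end{prop}
\begin{IEEEproof}
Give the $\vartheta_i$ independent uniform laws, and let $\Pi$ be the transcript at time $n$. If node $i$ is muted, the law of $\Pi$ no longer depends on $\vartheta_i$. The Kullback--Leibler divergence of the true law from the muted law is at most half the expected energy of node $i$. The same bound therefore holds for $I(\vartheta_i;\Pi\,|\,(\vartheta_j)_{j\ne i})$.

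For some $k\le n$, the vector $N\theta_k-\sum_{j\ne i}\vartheta_j$ estimates $\vartheta_i$ with mean square error $O(n^{-1}\log n)$. Since the Gaussian law maximizes entropy for a given variance, the mutual information is at least $(d/2-o(1))\log n$. Sum over $i$.
\end{IEEEproof}

\appendix

\subsection{Notations}
The letter $C$ denotes a finite constant which may change from line to line. We write $\sh$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information, in nats. The symbol $\|\cdot\|$, applied to a matrix or an operator, is the spectral norm.

\subsection{Proof of Theorems~\ref{th:algsep} and~\ref{th:algsum}}\label{app:alg}

\begin{lemma}\label{lem:lin}
Let $A$ be Hurwitz, let $Q\succeq0$, and let $\Sigma$ solve $A\Sigma+\Sigma A^T+Q=0$. There are $\varepsilon_0,C>0$, depending only on $A$ and $Q$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let an adapted sequence satisfy $|V_0|\le C_0$ and
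\begin{gather*}
V_n=V_{n-1}+\tfrac1n\big((A-\tfrac12I)V_{n-1}+\zeta_n\big),\\
|\bE[\zeta_n|\cF_{n-1}]|\le\varepsilon|V_{n-1}|,\qquad
\Cov(\zeta_n|\cF_{n-1})\preceq Q+(\varepsilon+C_0|V_{n-1}|^2)I .
\end{gather*}
Then $n\bE[V_nV_n^T]\preceq\Sigma+C\varepsilon I$ for all $n\ge n_0(A,Q,\varepsilon,C_0)$.
\end{lemma}
\begin{IEEEproof}
Put $\Sigma_n=n\bE[V_nV_n^T]$. For each fixed $n$, this matrix is bounded in terms of $A,Q,C_0$. We have $\sqrt{n/(n-1)}\,(I+(A-\frac12I)/n)=I+A/n+O(n^{-2})$. Expanding $V_nV_n^T$ thus gives, for large $n$,
\[
\Sigma_n\preceq(I+A/n)\Sigma_{n-1}(I+A/n)^T+\tfrac1n\big(Q+C\varepsilon(1+\tr\Sigma_{n-1})I\big).
\]
Let $P\succ0$ solve $AP+PA^T=-I$. Suppose that $\Sigma_{n-1}\preceq\Sigma+xP$ with $x\ge0$. For large $n$ and small $\varepsilon_0$, it follows that
\[
\Sigma_n\preceq\Sigma+xP+\tfrac1n\big(-x+C\varepsilon(1+x)\big)I\preceq\Sigma+x'P,\qquad x'=\Big(1-\frac cn\Big)x+\frac{C\varepsilon}n ,
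\]
where $c=1/(2\|P\|)$. The iterates of this scalar recursion converge to $C\varepsilon/c$.
\end{IEEEproof}

Let $v_n=\theta_n-\theta$ and $\xi_{n,i}=Y_{n,i}+F_iv_{n-1}$. For $\theta\in\Theta_\delta$ we have $|\check\theta_{n-1}-\theta|\le|v_{n-1}|$. By Assumption~{\bf\ref{hyp:obs}b)}, for any $\varepsilon>0$ and $\delta$ small enough,
\begin{equation}\label{eq:xi}
|\bE[\xi_{n,i}|\cF_{n-1}]|\le\varepsilon|v_{n-1}|,\qquad\Cov(\xi_{n,i}|\cF_{n-1})\preceq F_i+\varepsilon I .
\end{equation}
Given the past, the $\xi_{n,i}$ are independent of each other and of the noises and weights of time $n$.

{\em Proof of Theorem~\ref{th:algsep}.} Let $x_{n,i}=a_{n,i}-L_i\theta$. Then $U_{n,i}=\Omega_i(x_{n-1,i}-L_iv_{n-1})$. Using $(I+G_i)\Omega_i^2=G_i$ and $J=\sum_iL_i\Omega_i^2L_i$, we obtain
\begin{align*}
x_{n,i}&=x_{n-1,i}+\tfrac1n(I+G_i)\big(-x_{n-1,i}+L_i^+\xi_{n,i}-\Omega_i\nu_{n,i}\big),\\
v_n&=v_{n-1}+\tfrac1n\Big(-v_{n-1}+J^{-1}\sum_iL_i\Omega_i(\Omega_ix_{n-1,i}+\nu_{n,i})\Big).
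\end{align*}
This is the recursion of Lemma~\ref{lem:lin}. The matrix $A$ is block triangular, with diagonal blocks $-(\frac12I+G_i)$ and $-\frac12I$. Since $L_i^+F_iL_i^+\preceq I$, we may compute $Q$ as if $L_i^+\xi_{n,i}$ had covariance $I$.

The solution $\Sigma$ is block diagonal, with blocks $I+G_i$ and $J^{-1}$. Indeed, the blocks $(i,i)$, $(v,i)$ and $(v,v)$ of the Lyapunov equation read
\begin{gather*}
-(I+2G_i)(I+G_i)+(I+G_i)^2(I+\Omega_i^2)=0,\\
J^{-1}L_i\Omega_i^2(I+G_i)-J^{-1}L_i\Omega_i^2(I+G_i)=0,\qquad -J^{-1}+J^{-1}JJ^{-1}=0,
\end{gather*}
and the other blocks vanish. This gives the bound on the error. The bound on the energy follows from
\[
\sum_i\tr\big(\Omega_i^2(I+G_i+L_iJ^{-1}L_i)\big)=\sum_i\tr G_i+d .
\]

{\em Proof of Theorem~\ref{th:algsum}.} Let $\bar\xi_n=m^{-1}\sum_i\xi_{n,i}$. The $F_i$ of the $mN$ nodes add up to $mI$, so $m^{-1}\sum_iY_{n,i}+\theta_{n-1}=\theta+\bar\xi_n$. By linearity,
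\[
\tilde Z_n=(R\star(\theta+\bar\xi))_{n-1}+m^{-1/2}\Big(\nu_n+\sum_i(w_{n,i}-1)U_{n,i}\Big),
\]
where the weights act coordinate by coordinate. Since $T(1/2)R(1/2)=1$, the equilibrium value of $\theta_n$ is $\theta$.

Let $V_n$ collect the deviations from equilibrium of the states of $R\star(\theta+\bar\xi)$, of $T\star\tilde Z$, and of the filters $R\star Y_{\cdot,i}$, whose inputs are $\xi_{n,i}-F_iv_{n-1}$. In this order the system is block triangular, and its matrix $A$ is Hurwitz. Both $v_n$ and $U_{n+1,i}$ are linear in $V_n$. The term due to the weights is centered, with conditional variance $O(|V_{n-1}|^2)$. With \eqref{eq:xi}, Lemma~\ref{lem:lin} applies.

The matrix $\Sigma$ is the stationary covariance of the continuous-time cascade of the same filters, driven by independent white noises $\xi_i$ and $\nu$ of intensities $F_i$ and $I$. In that system $v=T(R\bar\xi+m^{-1/2}\nu)$. Its spectral density is
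\[
m^{-1}|T|^2(1+|R|^2)I=(m\beta^2)^{-1}p\,I ,
\]
which gives the bound on the error. Next, $U_i=m^{-1/2}(R\xi_i-F_iRv)$. The first terms have total variance $m^{-1}\sum_i\tr F_i\,\|R\|^2=d\|R\|^2$. The second terms have total variance $O(1/m)$. Minkowski's inequality gives the bound on the energy.

\subsection{Reduction to geometric blocks}

The following construction serves for both upper bounds. Consider a protocol of cost at most $\cE$ and efficiency $\eta>0$. We are free to reduce $\delta$, since this can only improve both quantities. Let $\theta$ have a smooth prior density supported in $\Theta_\delta$, with finite Fisher information matrix $J_0$. From now on, expectations include this prior.

Fix $\tau>0$. Set $n_0=0$, choose $n_1\ge1$, and let $n_{j+1}=\lceil e^\tau n_j\rceil$. Then $n_{j+1}/n_j\to e^\tau$ and $\log n_j\sim j\tau$. \emph{Block} $j$ consists of the times in $(n_{j-1},n_j]$ and of their slots. Let $\Pi_j$ consist of the public randomness and the channel outputs up to time $n_j$. Define
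\[
\Delta_{j,i}=\frac1{\sqrt{mn_j}}\sum_{n\le n_j}\dot\ell_i(\theta,X_{n,i}),\qquad
\Delta_j=\sum_i\Delta_{j,i},\qquad S_j=\bE[\Delta_j\,|\,\Pi_j,\theta],
\]
and $\bar J_l=l^{-1}\sum_{j\le l}\bE[S_jS_j^T]$.

\begin{lemma}\label{lem:vt}
$\displaystyle\eta\le\frac\tau{1-e^{-\tau}}\liminf_l\Phi(\bar J_l)$.
\end{lemma}
\begin{IEEEproof}
For $n$ in block $j$, the estimate $\theta_n$ is a function of $\Pi_j$. The score of $\Pi_j$ is $\sqrt{mn_j}\,S_j$. The van Trees inequality \cite{gill} therefore gives
\[
\bE|\theta_n-\theta|^2\ge\tr\big(mn_j\bE[S_jS_j^T]+J_0\big)^{-1}.
\]
Block $j$ has at least $(1-e^{-\tau})n_j$ elements. Summing, and using the convexity of $J\mapsto\tr J^{-1}$, we get
\[
m\sum_{n\le n_l}\bE|\theta_n-\theta|^2\ge(1-e^{-\tau})\,l\,\tr\Big(\bar J_l+\frac1l\sum_{j\le l}\frac{J_0}{mn_j}\Big)^{-1}.
\]
Divide by $d\log n_l\sim dl\tau$. The last sum is bounded, the matrices $\bar J_l$ are bounded, and $\Phi$ is continuous. The claim follows.
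\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:sep}}\label{app:sep}

The lower bound follows from Theorem~\ref{th:algsep}, applied to a maximizer of \eqref{eq:sep} multiplied by a factor slightly less than one. We prove the upper bound in four steps. Here $m=1$, and $\varepsilon\in(0,1)$ is fixed.

{\em Step 1: Gaussian approximation.} Consider the sum of the scores of node $i$ over a block, divided by the square root of the block length. As this length grows and $\theta\to\theta_\star$, it converges to $\mathcal N(0,F_i)$ in law, by Lyapunov's theorem, and its second moments converge. Hence it converges in the quadratic Wasserstein distance \cite[Theorem 6.9]{villani}.

Take $\delta$ small and $n_1$ large. We can then couple this normalized sum, for each block $j$, with $L_i\Gamma_{j,i}$, where $\Gamma_{j,i}\sim\mathcal N(0,I_d)$, with mean square error at most $\varepsilon^2$. The couplings are chosen measurable in $\theta$ \cite[Corollary 5.22]{villani} and are realized with independent auxiliary randomness. Put
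\[
B_{j,i}=\sum_{k\le j}\sqrt{n_k-n_{k-1}}\;\Gamma_{k,i},\qquad
D_{j,i}=n_j^{-1}\,\bE\Cov(B_{j,i}\,|\,\Pi_j,\theta)\preceq I .
\]
Write $B_j$ and $\Gamma_j$ for the vectors of all nodes. The coupling errors are independent and centered given $\theta$, so $\bE|\Delta_{j,i}-n_j^{-1/2}L_iB_{j,i}|^2\le\varepsilon^2$. By causality, $\Gamma_{j+1}$ is independent of $(\theta,\Pi_j,B_j)$.

The density of the channel outputs, given all the data and all the randomness of the protocol, is a product of factors each of which involves one node only. Hence the data of different nodes are independent given $(\theta,\Pi_j)$. They are also independent given $\theta$. It follows that the vectors $\bE[\Delta_{j,i}|\Pi_j,\theta]$ are uncorrelated for distinct $i$, and therefore
\begin{equation}\label{eq:JD}
\bE[S_jS_j^T]\preceq\sum_iL_i(I-D_{j,i})L_i+C\varepsilon I ,
\end{equation}
where $C$ depends only on the model.

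{\em Step 2: the cost of the parameter.} A Gaussian channel use with input $U$ carries at most $\bE U^2/2$ nats. With $\Gamma$ denoting the whole array, the chain rule gives
\begin{equation}\label{eq:budget}
I(\theta;\Pi_{l+1})+I(\Gamma;\Pi_{l+1}|\theta)\le\tfrac12\bE\sE_{n_{l+1}}\le\tfrac12(\cE+o(1))\,l\tau .
\end{equation}
Since $\eta>0$, some $n\le n_{l+1}$ satisfies $\bE|\theta_n-\theta|^2=O(n_{l+1}^{-1}\log n_{l+1})$. The maximum entropy property of the Gaussian law yields
\begin{equation}\label{eq:param}
I(\theta;\Pi_{l+1})\ge\sh(\theta)-\sh(\theta-\theta_n)\ge\tfrac12(d-o(1))\,l\tau .
\end{equation}

{\em Step 3: the cost of the fluctuations.} In this step all entropies and informations are conditional on $\theta$. They are finite by \eqref{eq:budget}, which also forces $D_{j,i}\succ0$. By the chain rule,
\begin{align}
I(\Gamma;\Pi_{l+1})&\ge\sum_{j=1}^{l+1}\big(\sh(B_j|\Pi_{j-1})-\sh(B_j|\Pi_j)\big)\nonumber\\
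&=\sh(B_1)-\sh(B_{l+1}|\Pi_{l+1})+\sum_{j=1}^lI(\Gamma_{j+1};B_{j+1}|\Pi_j).\label{eq:tele}
\end{align}
The equality uses $\sh(B_{j+1}|\Pi_j,\Gamma_{j+1})=\sh(B_j|\Pi_j)$. Let $\alpha_j=n_{j+1}/n_j-1$. The first two terms of \eqref{eq:tele} add up to at least $\sh(B_1)-\sh(B_{l+1})=-\frac{Nd}2\sum_{j\le l}\log(1+\alpha_j)$.

The vector $B_{j+1,i}-\bE[B_{j,i}|\Pi_j,\theta]$ equals $\sqrt{\alpha_jn_j}\,\Gamma_{j+1,i}$ plus an independent error of covariance $n_jD_{j,i}$. The best linear estimate of $\Gamma_{j+1,i}$ from this vector has error covariance $(I+\alpha_jD_{j,i}^{-1})^{-1}$. Subadditivity of entropy and the Gaussian bound give
\[
I(\Gamma_{j+1};B_{j+1}|\Pi_j)\ge\tfrac12\sum_i\log\det(I+\alpha_jD_{j,i}^{-1}).
\]
Put $\sigma=1-e^{-\tau}$, so that $\alpha_j/(1+\alpha_j)\ge\sigma$. Substitution in \eqref{eq:tele} gives
\[
I(\Gamma;\Pi_{l+1})\ge\tfrac12\sum_{j\le l}\sum_i\log\det\big(I+\sigma(D_{j,i}^{-1}-I)\big).
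\]

{\em Step 4: conclusion.} Define $G_i\succeq0$, depending on $l$, by $(I+G_i)^{-1}=l^{-1}\sum_{j\le l}D_{j,i}$. The function $x\mapsto\log(1-\sigma+\sigma/x)$ is convex, hence so is the associated trace function. Also $\det(I+M)\ge1+\tr M$ for $M\succeq0$. Therefore
\[
I(\Gamma;\Pi_{l+1}|\theta)\ge\frac l2\sum_i\log\det(I+\sigma G_i)\ge\frac l2\log\Big(1+\sigma\sum_i\tr G_i\Big).
\]
With \eqref{eq:budget} and \eqref{eq:param}, this shows that $\cE\ge d$ and that
\[
\sum_i\tr G_i\le\frac{e^{\tau(\cE-d)}-1}{1-e^{-\tau}}+o(1).
\]
By \eqref{eq:JD}, $\bar J_l\preceq J(G)+C\varepsilon I$. Apply Lemma~\ref{lem:vt}, and let $l\to\infty$, then $\varepsilon\to0$, then $\tau\to0$. The last fraction tends to $\cE-d$. By compactness and continuity, $\eta$ is at most the right-hand side of \eqref{eq:sep}. This is zero when $\cE=d$, so $\eta>0$ requires $\cE>d$.

\subsection{Proof of Theorem~\ref{th:sum}}\label{app:sum}

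On the shared channel the nodes are not independent given the transcript, and the previous argument fails. We replace it with the following identity.

\begin{lemma}[Muting a node]\label{lem:mute}
Fix a node $i$ and a window of consecutive blocks ending with block $j$. With sums over the slots of the window, let
\[
M=\sum_tw_{t,i}U_{t,i}\nu_t,\qquad Q=\sum_tw_{t,i}^2U_{t,i}^2 .
\]
There is a random variable $\rho$ with $\bE|\rho|\le\bE Q$ such that
\[
\bE[\psi\,(1-M+\rho)\,|\,\Pi_j,\theta]=0
\]
whenever $\psi$ is a bounded function of $\theta$ and of the observations of node $i$ in the window, with $\bE[\psi|\theta]=0$.
\end{lemma}
\begin{IEEEproof}
Let $\Lambda=\exp(-M-Q/2)$. Condition on $\theta$, the data, the weights and the randomness of the protocol. Then $\Lambda$ is a product of successive Gaussian likelihood ratios, and it has mean one. Under the measure $\Lambda\cdot\bP$, the variables $\nu_t+w_{t,i}U_{t,i}$ of the window are i.i.d. standard Gaussian and independent of the earlier noises. The transcript thus has the law it would have if node $i$ sent nothing during the window.

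Under this measure, $\psi$ is centered and independent of $\Pi_j$, given $\theta$. Hence $\bE[\psi\Lambda|\Pi_j,\theta]=0$. Take
\[
\rho=\Lambda-1+M=(\Lambda-1-\log\Lambda)-Q/2 .
\]
The term in parentheses is nonnegative and has mean $\bE Q/2$.
\end{IEEEproof}

Let $r=e^{-\tau/2}$ and $c_a=\sqrt{1-r^2}\,r^a$ for $a\ge0$. For a real summable sequence $g$, let $\sH_g$ be the Hankel operator on $\ell^2$ with matrix $(g_{a+a'})_{a,a'\ge0}$. Put $u=\cE/d$.

\begin{lemma}\label{lem:hankel}
For every $\tau>0$ and every such $g$,
\[
\limsup_m\eta^{(m)}_{\rm sh}(\cE)\le\frac\tau{1-e^{-\tau}}\Big(\sum_a(c_a-g_a)^2+\tau u\,\|\sH_g\|^2\Big).
\]
\end{lemma}
\begin{IEEEproof}
Since $\|\sH_g\|\le\sum_a|g_a|$, we may assume by approximation that $g_a=0$ for $a\ge q$. Fix $\varepsilon\in(0,1)$ and $b\ge1$. Reduce $\delta$ so that the total Fisher information is at most $(1+\varepsilon)mI$ on $\Theta_\delta$. Below, $C$ depends only on the model and on $g$, while $C_*$ may also depend on $b$, $\varepsilon$ and the law of the weights. Neither depends on $m$, on $j$ or on the protocol. Independence and centering are understood given $\theta$.

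{\em Step 1: block scores.} Let $\zeta_{j,i}$ be the sum of the scores of node $i$ over block $j$, divided by $\sqrt{m(n_j-n_{j-1})}$. These vectors are independent and centered. They satisfy $\sum_i\Cov(\zeta_{j,i}|\theta)\preceq(1+\varepsilon)I$ and $\bE|\zeta_{j,i}|^4\le C/m^2$. Moreover,
\[
\Delta_j=\sum_{a<j}c_{j,a}\sum_i\zeta_{j-a,i},\qquad c_{j,a}=\Big(\frac{n_{j-a}-n_{j-a-1}}{n_j}\Big)^{1/2}.
\]
As $j\to\infty$, the unit vectors $(c_{j,a})_a$ converge pointwise to the unit vector $c$, hence in $\ell^2$.

Let $\zeta'_{j,i}$ be the centered version of $\zeta_{j,i}\un_{|\zeta_{j,i}|\le b/\sqrt m}$. It is bounded by $2b/\sqrt m$, its covariance is at most that of $\zeta_{j,i}$, and $\sum_i\bE|\zeta_{j,i}-\zeta'_{j,i}|^2\le C/b^2$. For $j\ge2q$, put $\psi_{j,i}=\sum_ag_a\zeta'_{j-a,i}$. Then $|\psi_{j,i}|\le C_*/\sqrt m$ and, as $j\to\infty$,
\begin{equation}\label{eq:data}
\bE\Big|\Delta_j-\sum_i\psi_{j,i}\Big|^2\le(1+\varepsilon)d\sum_a(c_a-g_a)^2+\frac Cb+o(1).
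\end{equation}

{\em Step 2: muting.} Apply Lemma~\ref{lem:mute} to each node, with the window made of blocks $j-q+1,\dots,j$. With obvious notation,
\begin{equation}\label{eq:ward}
S_j=\bE\Big[\Big(\Delta_j-\sum_i\psi_{j,i}\Big)+\sum_i\psi_{j,i}M_{j,i}-\sum_i\psi_{j,i}\rho_{j,i}\ \Big|\ \Pi_j,\theta\Big].
\end{equation}
Let $\mathsf e_j$ be the expected energy of the network in this window. The last sum has $L^1$ norm at most $C_*\mathsf e_j/\sqrt m$.

{\em Step 3: the noise term.} For a slot $t$ of block $k$, write $|U_t|^2=\sum_iU_{t,i}^2$ and
\[
y_{t,a}=\sum_i\zeta'_{k-a,i}U_{t,i}\qquad(0\le a<q).
\]
If $k=j-a'$, the coefficient of $\nu_t$ in $\sum_i\psi_{j,i}M_{j,i}$ is
\begin{equation}\label{eq:split}
\sum_ag_{a+a'}y_{t,a}+\sum_{a<a'}g_a\sum_i\zeta'_{j-a,i}U_{t,i}+\sum_i(w_{t,i}-1)\psi_{j,i}U_{t,i}.
\end{equation}
The second term involves observations made after slot $t$, which are independent of $U_t$. In the third term, the weights are independent of $U_t$ and of all the data. In both, the cross terms vanish in expectation, so each has second moment at most $C_*\bE|U_t|^2/m$.

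Given the data and the weights, each term of \eqref{eq:split} is predictable with respect to the channel noise. The contribution of the last two terms to $\sum_i\psi_{j,i}M_{j,i}$ therefore has $L^2$ norm at most $C_*\sqrt{\mathsf e_j/m}$.

For the first term, let $\mathbf z_i=(\zeta'_{k-a,i})_{a<q}\in\bR^{qd}$. The matrix $\sum_i\mathbf z_i\mathbf z_i^T$ always has norm at most $C_*$. Given $\theta$, its mean is at most $(1+\varepsilon)I$ and its entries have variance at most $C_*/m$. Let $\mathcal G_k$ be the event that its norm is at most $1+2\varepsilon$. By Chebyshev's inequality, $\bP(\mathcal G_k^c)\le C_*/m$. Since $(y_{t,a})_a=\sum_i\mathbf z_iU_{t,i}$,
\begin{equation}\label{eq:gram}
\sum_a|y_{t,a}|^2\le(1+2\varepsilon)|U_t|^2\ \text{ on }\mathcal G_k,\qquad
\sum_a|y_{t,a}|^2\le C_*|U_t|^2\ \text{ always}.
\end{equation}
Define
\[
\mathcal M_j=\sum_{a'<q}\un_{\mathcal G_{j-a'}}\sum_{t\in\text{block }j-a'}\Big(\sum_ag_{a+a'}y_{t,a}\Big)\nu_t .
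\]
By the Cauchy--Schwarz inequality and \eqref{eq:gram}, removing the indicators changes $\mathcal M_j$ by at most $C_*\sqrt{\mathsf e_j/m}$ in $L^1$. Thus \eqref{eq:ward} becomes $S_j=\bE[\mathcal A_j+\mathcal B_j|\Pi_j,\theta]$, where
\[
\mathcal A_j=\Big(\Delta_j-\sum_i\psi_{j,i}\Big)+\mathcal M_j,\qquad \bE|\mathcal B_j|\le\frac{C_*(1+\mathsf e_j)}{\sqrt m}.
\]
The two parts of $\mathcal A_j$ are orthogonal, because $\mathcal M_j$ is centered given $\theta$ and the data.

When we sum over $j$, a given slot appears at most once for each value of $a'$. By \eqref{eq:gram},
\begin{equation}\label{eq:noise}
\sum_{j=2q}^l\bE|\mathcal M_j|^2\le\sum_{k=q+1}^{l}\ \sum_{t\in\text{block }k}\bE\Big[\un_{\mathcal G_k}\sum_{a'}\Big|\sum_ag_{a+a'}y_{t,a}\Big|^2\Big]\le(1+2\varepsilon)\|\sH_g\|^2\,\bE\sE_{n_l}.
\end{equation}

{\em Step 4: conclusion.} Let $S_j'=S_j\un_{|S_j|\le b}$. Then
\[
\bE|S'_j|^2=\bE\big[{S'_j}^T(\mathcal A_j+\mathcal B_j)\big]\le\tfrac12\bE|S_j'|^2+\tfrac12\bE|\mathcal A_j|^2+b\,\bE|\mathcal B_j| .
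\]
Since $\bE|S_j|^4\le\bE|\Delta_j|^4\le C$, it follows that $\bE|S_j|^2\le\bE|\mathcal A_j|^2+2b\,\bE|\mathcal B_j|+C/b^2$. Average over $j\le l$, using \eqref{eq:data}, \eqref{eq:noise} and $\sum_{j\le l}\mathsf e_j\le q\,\bE\sE_{n_l}$. The first $2q$ blocks are negligible, and we get
\[
\limsup_l\tr\bar J_l\le(1+2\varepsilon)\Big(d\sum_a(c_a-g_a)^2+\tau\cE\|\sH_g\|^2\Big)+\frac Cb+\frac{C_*(1+\tau\cE)}{\sqrt m}.
\]
Apply Lemma~\ref{lem:vt} with $\Phi(J)\le\tr J/d$. The resulting bound does not depend on the protocol. Let $m\to\infty$, then $b\to\infty$ and $\varepsilon\to0$.
\end{IEEEproof}

{\em Proof of the upper bound.} Let $\kappa$ correspond to $u$ in \eqref{eq:curve}. We identify a sequence with its generating function on the unit circle, and write $\oint$ for the normalized integral on the circle. Thus $c(z)=\sqrt{1-r^2}/(1-rz)$, and $|c|^2$ is the Poisson kernel at the point $r$.

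Let $K>0$ solve $K(1+K)=\kappa\tau|c|^2$ on the circle. The functions $\log K$ and $\log(1+K)$ are real analytic and even. Hence there are functions $\mathcal R$ and $\mathcal H$, analytic and without zeros on a neighborhood of the closed disk, with real coefficients, such that $|\mathcal R|^2=K$ and $|\mathcal H|^2=1+K$ on the circle. Let $\beta_\tau=\mathcal R(r)/\mathcal H(r)$. Poisson's formula gives
\begin{equation}\label{eq:betatau}
\log\beta_\tau^2=\oint|c|^2\log\frac K{1+K}.
\end{equation}
Because $|\mathcal H|^2-|\mathcal R|^2=1$, the function $\chi=\beta_\tau c/(\mathcal H\overline{\mathcal R})$ satisfies
\[
\chi=\beta_\tau c\;\overline{\mathcal H/\mathcal R}-\beta_\tau c\,\mathcal R/\mathcal H,\qquad|\chi|^2=\frac{\beta_\tau^2}{\kappa\tau}.
\]
Let $g$ consist of the Fourier coefficients of $\chi$ with nonnegative index. They are real and summable. For an analytic function $f$ with real coefficients, the corresponding part of $c\bar f$ is $f(r)c$. Therefore $g=c-\beta_\tau c\,\mathcal R/\mathcal H$.

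For real finite sequences $x$ and $y$, we have $\sum_{a,a'}g_{a+a'}x_ay_{a'}=\oint\chi\,\overline{xy}$. This shows that $\|\sH_g\|^2\le\beta_\tau^2/(\kappa\tau)$. By Parseval's identity, and since $\oint|c|^2=1$ and $|c|^2/(1+K)=K/(\kappa\tau)$,
\begin{equation}\label{eq:dual}
\sum_a(c_a-g_a)^2+\tau u\|\sH_g\|^2\le\beta_\tau^2\Big(\oint\frac{|c|^2K}{1+K}+\frac u\kappa\Big)=\beta_\tau^2\Big(1+\frac1\kappa\Big(u-\frac1\tau\oint K\Big)\Big).
\end{equation}
Now put $z=e^{\mathrm i\tau\omega}$ with $|\omega|\le\pi/\tau$. As $\tau\to0$,
\[
\tau|c(z)|^2=\frac{\tau(1-r^2)}{(1-r)^2+4r\sin^2(\tau\omega/2)}\longrightarrow p(\omega).
\]
For $\tau\le1$, this quantity lies between two constant multiples of $p(\omega)$. By dominated convergence and \eqref{eq:betatau}, $\tau^{-1}\oint K\to u$ and $\beta_\tau^2\to\eta_\infty(u)$. Lemma~\ref{lem:hankel} and \eqref{eq:dual} give $\limsup_m\eta^{(m)}_{\rm sh}(\cE)\le\eta_\infty(u)$.

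{\em Proof of the lower bound.} We have $K_\kappa=p\,\varphi(p)$, where $\varphi(x)=2\kappa/(1+\sqrt{1+4\kappa x})$ is continuous and positive on $[0,4]$. By Weierstrass' theorem, for $\varepsilon\in(0,1/2)$ there is a polynomial $\tilde\varphi$ between $(1-2\varepsilon)\varphi$ and $(1-\varepsilon)\varphi$ on this interval.

The function $\tilde K=p\,\tilde\varphi(p)$ is rational, even and positive, and it vanishes at infinity. By spectral factorization, $\tilde K(\omega)=|R(\mathrm i\omega)|^2$ for a filter $R$ as in Theorem~\ref{th:algsum}. Then $\|R\|^2\le(1-\varepsilon)u$. The density $p/(2\pi)$ is the Poisson kernel of the right half-plane at the point $1/2$, and $R/H$ has no zero or pole there. Hence
\[
\beta^2=\exp\Big(\frac1{2\pi}\int p\,\log\frac{\tilde K}{1+\tilde K}\,d\omega\Big)\ge(1-2\varepsilon)\,\eta_\infty(u).
\]
For large $m$ and small $\delta$, Theorem~\ref{th:algsum} gives a protocol of cost at most $\cE$ whose efficiency is arbitrarily close to $\beta^2$ or larger. Let $\varepsilon\to0$.

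{\em Behavior for large $u$.} On $|\omega|\le\sqrt\kappa$, we have
\[
K_\kappa=\sqrt{\kappa p}+O(1),\qquad\log(1+1/K_\kappa)=(\kappa p)^{-1/2}+O((\kappa p)^{-1}).
\]
Outside this interval, $K_\kappa$ is of order $\kappa/\omega^2$. Since $\int_{|\omega|\le\sqrt\kappa}\sqrt p\,d\omega=\log\kappa+O(1)$, we obtain
\[
u=\frac{\sqrt\kappa}{2\pi}(\log\kappa+O(1)),\qquad-\log\eta_\infty(u)=\frac{\log\kappa+O(1)}{2\pi\sqrt\kappa}.
\]
Multiply these two relations and use $\log\kappa\sim2\log u$. This completes the proof of Theorem~\ref{th:sum}.

\end{document}
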